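# Nearly Linear Cost of a Greedy Block Extended Kaczmarz Method on Every Strongly Rectangular Bounded-Degree Pattern with Random Entries

Claude

*Autonomous unpublished manuscript*

**Abstract** The arithmetic cost of a normalized, work-balanced form of the greedy block extended Kaczmarz method is analyzed for least squares problems with a prescribed sparsity pattern and $N$ random nonzero entries. Only a degree condition is imposed on the pattern. With $r$ entries per row and $d\ge2$ per column, it reads $d\ge Cr\log d$ for Gaussian entries and $d\ge Cr\log^4 d$ for random signs. For Gaussian perturbations, with standard deviation $1/K\le 1$, of arbitrary entries in $[-1,1]$, it reads $d\ge CK^2r\log d$. For fixed degrees and relaxation parameters, with probability $0.99$, the method computes $A^\dagger b$ for every $b$ to relative error $\varepsilon$ in $O(N\log N\log(N/\varepsilon))$ operations. Expander patterns and rank-deficient sign matrices are included. The proof rests on a dimension-free weak-type inequality for sparse random matrices. In the Gaussian models, if every column shares a row with another, the randomized extended Kaczmarz method and LSQR need $N^{1+c}$ operations to reach a polynomially small error, where $c>0$ depends on the degrees.

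**Keywords** Least squares · Extended Kaczmarz method · Greedy block · Sparse random matrices · Smoothed analysis

**Mathematics Subject Classification** 65F10 · 65F20 · 60B20

## 1 Introduction

We study the cost of computing the minimum norm solution $x_{LS}=A^\dagger b$ of

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is a sparse matrix with $N$ nonzero entries. The system may be inconsistent, and $A$ may be rank-deficient.

The randomized extended Kaczmarz (REK) method [18] solves (1.1) by coupling column projections with row projections. Its rate is governed by $\|A\|_F^2\|A^\dagger\|_2^2$, and block versions were developed in [5, 12]. The standard iteration bound for LSQR [16] is proportional to $\kappa=\|A\|_2\|A^\dagger\|_2$. For general sparse systems, polynomial dependence on $\kappa$ can be avoided at a cost of about $Nn$ operations [9]. None of these bounds is nearly linear in $N$ when $\kappa$ grows like a power of $n$.

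Greedy methods select rows or columns by the size of their residuals [1, 13, 14]. Ke, Li and Yin [8] combined a relaxed maximum-distance rule with averaged projections in the greedy block extended Kaczmarz (GBEK) method. They reported substantial savings in computing time on sparse rectangular matrices, including rank-deficient ones. Their convergence bound, like that of the recent tensor variant [11], is governed by the same quantity as the bound for REK. It therefore leaves open whether greedy selection lowers the order of the total cost. Nutini et al. [14] showed that greedy selection is cheap for sparse matrices, and they expressed its rate through a sharper Hoffman-type constant. They evaluated this constant for diagonal matrices.

We estimate this constant for sparse random matrices. The usual route through the smallest singular value is not sufficient. The available estimates concern dense variance profiles [4] or degrees that grow at least logarithmically with $n$ [3, 6]. The zero-preserving smoothed analysis of [17] concerns symmetric matrices and gives polynomial condition numbers. With bounded degrees and Gaussian entries, rare local configurations do make $\kappa$ polynomially large.

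Our main result, Theorem 3, shows that these configurations do not slow the greedy method down. For Gaussian, Gaussian-perturbed or random sign entries, the total cost is nearly linear on every bounded-degree pattern whose columns are sufficiently fuller than its rows, and on its transpose. No bandwidth, separator, growth or girth condition is needed. In particular, the theorem covers patterns on which no bounded set of equations determines even one unknown. The key is Theorem 2, a lower bound for $\|Ax\|_p$ in which the rare configurations are absorbed by random weights with bounded moments. To our knowledge, no such inequality was previously available for arbitrary patterns of this kind.

Three known ideas enter the proof. Union bounds over connected sets, combined with level sets of a vector, were used by Bilu and Linial [2]. The smoothed Laplace transform in Lemma 1 is related to the method of Oliveira [15]. The first part of Lemma 2 combines the small-ball method [10] with sample compression [7].

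Section 2 describes the method and proves the complexity bound. Section 3 examines the hypotheses and compares the method with REK and LSQR. Section 4 contains the conclusions.

## 2 The Greedy Block Extended Kaczmarz Method and Its Cost

Write $A^{(i)}$ and $A_{(j)}$ for the $i$-th row and the $j$-th column of $A$, both regarded as column vectors and assumed nonzero. The column space is $R(A)$, and $[n]=\{1,\dots,n\}$. Logarithms are natural and arithmetic is exact. In this section $C$ denotes an absolute constant whose value may change.

Given unit vectors $g_l$, signed distances $\eta_l$ and a parameter $\rho\in(0,1]$, a *greedy block step* at a point $y$ is

$$\mathcal B=\{l:\eta_l^2\ge\rho\max_{l'}\eta_{l'}^2\},\qquad h=\sum_{l\in\mathcal B}\eta_lg_l,\qquad y\leftarrow y+\frac{\sum_{l\in\mathcal B}\eta_l^2}{\|h\|_2^2}\,h. \tag{2.1}$$

Its *size* is $|\mathcal B|$. If all $\eta_l$ vanish, the step leaves $y$ unchanged and has size one.

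**Algorithm 1** (Normalized, work-balanced GBEK method)

**Require:** $A$, $b$, parameters $\rho_x,\rho_z\in(0,1]$ and a budget $W_{\max}$.

1. Set $x=0$, $z=b$ and $W_x=W_z=0$.
2. While $W_x+W_z<W_{\max}$, do one of the following.
   - If $W_z\le W_x$, apply (2.1) to $z$ with parameter $\rho_z$, $g_j=A_{(j)}/\|A_{(j)}\|_2$ and $\eta_j=-g_j^Tz$. Add the size of the step to $W_z$.
   - Otherwise, apply (2.1) to $x$ with parameter $\rho_x$, $g_i=A^{(i)}/\|A^{(i)}\|_2$ and $\eta_i=(b_i-z_i-(A^{(i)})^Tx)/\|A^{(i)}\|_2$. Add the size of the step to $W_x$.
3. Return $x$.

The selection rule is that of [8], and there are two changes. The average is formed from normalized rows and columns, and the next step goes to the sequence that has done less work. For $\rho_x=\rho_z=1$ and no ties, the two algorithms coincide.

Following [14], let $\mu(A)$ be the smallest number $\mu$ such that

$$\|u\|_2^2\le\mu\max_j\frac{|A_{(j)}^Tu|^2}{\|A_{(j)}\|_2^2}\quad(u\in R(A)),\qquad \|v\|_2^2\le\mu\max_i\frac{|(A^{(i)})^Tv|^2}{\|A^{(i)}\|_2^2}\quad(v\in R(A^T)). \tag{2.2}$$

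The first theorem reduces the cost of the method to this quantity.

**Theorem 1** *Suppose that every row and column of $A$ has at most $D$ nonzero entries. Let $\rho=\min\{\rho_x,\rho_z\}$ and $\chi=m+n+D\mu(A)/\rho$. With $W=W_x+W_z$, the iterates of Algorithm 1 satisfy*

$$\|x-x_{LS}\|_2\le24\kappa\chi\,e^{-W/(8\chi)}\|x_{LS}\|_2. \tag{2.3}$$

*They can be computed in $O((N+D^2W)\log 2N)$ operations, including all selections.*

*Proof* Let $z^*=b-Ax_{LS}$ and $\hat x=A^\dagger(b-z)$. Throughout the iteration, $b-z\in R(A)$ and $x\in R(A^T)$, so $A\hat x=b-z$. Hence every step has $\eta_l=g_l^T(y^*-y)$, with $y^*=z^*$ for a column step and $y^*=\hat x$ for a row step. In both cases (2.2) applies to $y^*-y$.

Since $h^T(y^*-y)=\sum_{\mathcal B}\eta_l^2$, a nontrivial step decreases $\|y-y^*\|_2^2$ by $(\sum_{\mathcal B}\eta_l^2)^2/\|h\|_2^2$. Each coordinate occurs in at most $D$ of the $g_l$, so $\|h\|_2^2\le D\sum_{\mathcal B}\eta_l^2$. The decrease is therefore at least $|\mathcal B|\,\|y-y^*\|_2^2/\chi$. In particular,

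$$\|z-z^*\|_2\le e^{-W_z/(2\chi)}\|Ax_{LS}\|_2,\qquad \|\hat x-x_{LS}\|_2\le\kappa e^{-W_z/(2\chi)}\|x_{LS}\|_2.$$

The schedule keeps $|W_x-W_z|\le\max\{m,n\}\le\chi$. The quantity $e^{W_x/(2\chi)}\|x-\hat x\|_2$ starts at zero and does not increase in a row step. A column step moves $z$ by at most $\|z-z^*\|_2$, so it increases this quantity by at most $e^{1/2}\kappa\|x_{LS}\|_2$. As $W_x,W_z\ge(W-\chi)/2$, we obtain

$$\|x-x_{LS}\|_2\le3\kappa(1+W)e^{-W/(4\chi)}\|x_{LS}\|_2.$$

The inequality $1+W\le8\chi e^{W/(8\chi)}$ gives (2.3).

For the cost, keep the column distances and the row distances in two balanced search trees, ordered by modulus. A step requires $O(D^2|\mathcal B|)$ incremental updates of the distances. Each update, and the extraction of each selected index, costs $O(\log 2N)$ operations. □

**Remark 1** In the original method of [8], a step has length at least $\sum_{\mathcal B}\nu_l^2\eta_l^2/\sum_{\mathcal B}\nu_l^2|\eta_l|\ge\sqrt\rho\max_l|\eta_l|$, where $\nu_l$ are the row or column norms. The same proof therefore gives (2.3) for that method, with $W$ equal to twice the number of iterations. The two changes serve only to bound the sum of the block sizes.

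We now describe the random matrices. Fix a pattern $\mathcal P\subset[m]\times[n]$ with $N$ elements and no empty row or column. Let $d_j$ be the number of its elements in column $j$, and assume $D=\max_jd_j\ge2$. The only further condition on the pattern is

$$\sum_{j:(i,j)\in\mathcal P}\frac1{d_j}\le\frac1q\qquad\text{for all }i\in[m]. \tag{2.4}$$

If rows have at most $r$ elements and columns have at least $d$, then (2.4) holds with $q=d/r$. The entries of $A$ vanish outside $\mathcal P$. On $\mathcal P$ they are independent and follow one of two models, in which $C_0$ is a sufficiently large absolute constant.

- **Model (G).** The entries are normal with variance one and arbitrary means in $[-K,K]$, where $K\ge1$ and $q\ge C_0K^2\log D$. Put $k=q/8$.
- **Model (S).** The entries are uniform in $\{-1,1\}$, and $q\ge C_0\log^4D$. Put $K=1$ and $k=10\log D$.

Both $\mu(A)$ and $\kappa$ are invariant under scaling. Thus (G) covers perturbations with standard deviation $1/K$ of arbitrary entries in $[-1,1]$. Condition (2.4) gives $q\le d_j\le D$, and every row has at most $D/q$ entries. In particular $D$ is large, $K^2\le D$ and $k\ge10\log D$.

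For $U\subset[n]$, let $\mathcal N(U)$ be the set of rows that meet the columns in $U$. Summing (2.4) over these rows gives $|\mathcal N(U)|\ge q|U|$. By Hall's theorem, $A$ almost surely has full column rank in (G). In (S) it may be rank-deficient.

Two columns are *adjacent* if they share a row. They are *linked* if their distance in the adjacency graph is at most two. A *cluster* is a nonempty set of columns that is connected under linking. Each column is linked to at most $D^4$ others. Traversing a spanning tree shows that at most $D^{8s}$ clusters of size $s$ contain a given column. Let $\partial U$ be the set of columns outside $U$ that are adjacent to $U$, so that $|\partial U|\le D^2|U|$.

Put

$$B=A\,\mathrm{diag}(d_j^{-1/2}),\qquad \mathcal X=\mathrm{diag}(d_j^{1/2})\,R(A^T),\qquad \gamma=\frac1{1400\log D}.$$

Call $\xi\in\mathbb R^n$ *degenerate on $U$* if $|\xi_j|\ge1$ on $U$, $|\xi_j|\le1$ on $\partial U$, and

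$$\|(B\xi)_{\mathcal N(U)}\|_2^2+\gamma\|\xi_{\partial U}\|_2^2<\frac{|U|}{100}. \tag{2.5}$$

Let $Y_U$ be the supremum of $\|\xi_U\|_\infty$ over all $\xi\in\mathcal X$ that are degenerate on $U$, with $Y_U=0$ if there are none. The boundary unknowns may be able to cancel the residual on $\mathcal N(U)$ exactly. The next two lemmas show that they can rarely do so while remaining small.

**Lemma 1** *In model (G), $\mathbb EY_U^k\le3^kD^{-9|U|}$ for every nonempty $U\subset[n]$.*

*Proof* Let $s=|U|$, $\mathcal I=\mathcal N(U)$, $F=B_{\mathcal I,\partial U}$ and $H=I+FF^T/\gamma$. For $\zeta\in\mathbb R^U$ define

$$\Phi(\zeta)=\min_v\big\{\|B_{\mathcal I,U}\zeta+Fv\|_2^2+\gamma\|v\|_2^2\big\}=(B_{\mathcal I,U}\zeta)^TH^{-1}B_{\mathcal I,U}\zeta.$$

We first prove that

$$\mathbb Ee^{-q\Phi(\zeta)/2}\le\prod_{j\in U}(1+\zeta_j^2/2)^{-q/2}. \tag{2.6}$$

The vector $B_{\mathcal I,U}\zeta$ is Gaussian and independent of $F$. Its covariance $\Sigma$ is diagonal, with $\Sigma_{ii}=\sum_{j\in U:(i,j)\in\mathcal P}\zeta_j^2/d_j$. Its mean contributes a factor of at most one to the Gaussian integral, so

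$$\mathbb E\big[e^{-q\Phi(\zeta)/2}\mid F\big]\le\det(I+q\Sigma H^{-1})^{-1/2}.$$

For $T\subset\mathcal I$ we have $(H^{-1})_{T,T}\succeq(H_{T,T})^{-1}$. Expansion in principal minors and Hadamard's inequality give

$$\det(I+q\Sigma H^{-1})=\sum_{T\subset\mathcal I}\det\big((H^{-1})_{T,T}\big)\prod_{i\in T}q\Sigma_{ii}\ge\prod_{i\in\mathcal I}\Big(1+\frac{q\Sigma_{ii}}{H_{ii}}\Big).$$

The $H_{ii}$ are independent, and (2.4) gives $\mathbb EH_{ii}\le1+2K^2/(q\gamma)\le2$. For $a\ge0$, the function $t\mapsto(1+a/t)^{-1/2}$ is concave and nondecreasing. By Jensen's inequality, the left side of (2.6) is at most $\prod_i(1+q\Sigma_{ii}/2)^{-1/2}$. In each row the weights $q/d_j$ sum to at most one, so concavity of the logarithm yields

$$\log(1+q\Sigma_{ii}/2)\ge\sum_{j\in U:(i,j)\in\mathcal P}\frac q{d_j}\log(1+\zeta_j^2/2).$$

Summing over $i$ proves (2.6).

Now let

$$Z=\int_{\{\min_j|\zeta_j|\ge1/2\}}\|\zeta\|_\infty^{2k}\,e^{-q\Phi(\zeta)/2}\,d\zeta.$$

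We have $\|\zeta\|_\infty^2\le2\prod_j(1+\zeta_j^2/2)$ and $k=q/8$. Hence (2.6) gives

$$\mathbb EZ\le2^k\Big(\int_{|t|\ge1/2}(1+t^2/2)^{-3q/8}dt\Big)^s\le2^k\big(5e^{-q/40}\big)^s.$$

In the last step, the integrand was bounded by $(9/8)^{-q/4}(1+t^2/2)^{-1}$.

Suppose that $\xi$ is degenerate on $U$, so that $\Phi(\xi_U)<s/100$. The cube $\xi_U+[-1/D,1/D]^U$ lies in the domain of integration, and $\|\zeta\|_\infty\ge\|\xi_U\|_\infty/2$ on it. Since $H\succeq I$, the mean of $\Phi$ over the cube is at most $s/100+\|B_{:,U}\|_F^2/(3D^2)$. Apply Jensen's inequality on the cube, use $q\le D$, and take the supremum over $\xi$. This gives

$$Y_U^{2k}\le4^k(D/2)^se^{qs/200}\,Z\,\exp\big(\|B_{:,U}\|_F^2/(6D)\big).$$

Each entry satisfies $\mathbb E\exp(a_{ij}^2/(6D))\le e^{K^2/(3D)}(1-2/(3D))^{-1/2}\le2$. By convexity within columns and independence between columns, the last exponential has expectation at most $2^s$. The Cauchy–Schwarz inequality now gives

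$$(\mathbb EY_U^k)^2\le8^k\big(5De^{-q/50}\big)^s\le9^kD^{-18s}$$

when $C_0$ is large. □

**Lemma 2** *In model (S), $\mathbb EY_U^k\le D^{-9|U|}$ for every nonempty $U\subset[n]$.*

*Proof* Let $s=|U|$ and consider two properties.

(a) $\|B_{:,U}\zeta\|_2^2>s/64$ whenever $|\zeta_j|\ge1$ for all $j\in U$.

(b) $y^TB_{:,\partial U}v\le\gamma(s+\|v\|_2^2)$ whenever $y\in R(B_{:,U})$, $\|y\|_2^2\le s$ and $\|v\|_\infty\le1$.

Together they exclude degenerate vectors. Indeed, if $\xi$ were degenerate, the choice $y=\sqrt s\,B_{:,U}\xi_U/\|B_{:,U}\xi_U\|_2$ would give the contradiction

$$\frac s{10}>y^TB\xi\ge\frac s8-\gamma s-\frac s{100}>\frac s{10}.$$

*Probability that (a) fails.* For $i\in\mathcal N(U)$, give row $i$ the weight $\ell_i=\sum_{j\in U:(i,j)\in\mathcal P}1/d_j$. Then $\ell_i\le1/q$ and $\sum_i\ell_i=s$. Call row $i$ *large* for $\zeta$ if $(B_{:,U}\zeta)_i^2>\ell_i/4$. If $\zeta$ violates (a), its large rows have total weight at most $s/16$.

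Consider the polyhedron of all $\zeta'$ such that $\mathrm{sign}(\zeta_j)\zeta'_j\ge1$ on $U$, and $|(B_{:,U}\zeta')_i|\le\sqrt{\ell_i}/2$ for every row that is not large for $\zeta$. It is nonempty and contains no line, so it has a vertex $\zeta^*$. The large rows of $\zeta^*$ also have total weight at most $s/16$. This vertex is the unique solution of $s$ equations of the form $\zeta'_j=\pm1$ or $(B_{:,U}\zeta')_i=\pm\sqrt{\ell_i}/2$. There are at most $\binom{4Ds}s\le(4eD)^s$ choices of such equations.

Fix one choice and condition on the at most $s$ rows that it involves. Suppose that it has a unique solution, all of whose entries have modulus at least one. A Rademacher sum $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, the remaining rows are large for this solution independently, each with probability at least $3/16$. The expected weight of these large rows is at least $\frac3{16}(s-s/q)\ge s/8$. Since $\sum_i\ell_i^2\le s/q$, Hoeffding's inequality and a union bound give

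$$\mathbb P\{\text{(a) fails}\}\le(4eD)^se^{-qs/128}.$$

*Probability that (b) fails.* Condition on $B_{:,U}$. The ball of radius $\sqrt s$ in $R(B_{:,U})$ lies in the convex hull of at most $5^s$ vectors of norm $2\sqrt s$. It suffices to verify the inequality in (b) for these vectors.

Fix one of them, $y$, and put $X_j=B_{(j)}^Ty$ for $j\in\partial U$. These are independent Rademacher sums, and (2.4) shows that their variances sum to at most $4s/q$. Let

$$\psi(t)=\max_{|v|\le1}(vt-\gamma v^2)\le\min\{|t|,t^2/(4\gamma)\}.$$

The required inequality is $\sum_j\psi(X_j)\le\gamma s$. With $\lambda=\gamma q/16\ge1/(4\gamma)$, we have

$$e^{\lambda\psi(t)}\le\exp\min\{|\lambda t|,\lambda^2t^2\}\le\cosh(2\lambda t).$$

Therefore $\mathbb E\exp(\lambda\sum_j\psi(X_j))\le\exp(8\lambda^2s/q)$. Markov's inequality and a union bound yield

$$\mathbb P\{\text{(b) fails}\}\le5^se^{-\gamma^2qs/32}.$$

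*Size of $Y_U$.* Let $\xi\in\mathcal X$ be degenerate on $U$, and write $\xi_j=\sqrt{d_j}\,x_j$ with $x\in R(A^T)$. Then $x_U\in R(A_{:,U}^T)$. By (2.5) and $\|\xi_{\partial U}\|_\infty\le1$,

$$\|A_{:,U}x_U\|_2\le\sqrt s+D\sqrt{Ds}\le D^2\sqrt s.$$

The product of the nonzero eigenvalues of the integer matrix $A_{:,U}^TA_{:,U}$ is a positive integer, and each eigenvalue is at most $D^2$. Hence $\|A_{:,U}^\dagger\|_2\le D^{s-1}$, which gives $Y_U\le D^{4s}$.

Combining the three estimates and using $k=10\log D$, we obtain

$$\mathbb EY_U^k\le e^{40s\log^2D}\big((4eD)^se^{-qs/128}+5^se^{-\gamma^2qs/32}\big).$$

This is at most $D^{-9s}$, because $q\ge C_0\log^4D$ and $C_0$ is large. □

These estimates on individual clusters combine into an inequality for the whole matrix.

**Theorem 2** *In either model there are random weights $w_1,\dots,w_n\ge1$ with $\mathbb Ew_j^k\le4^k$ and the following property. Almost surely, for all $x\in R(A^T)$, all $p\in[2,\,2+1/\log D]$ and all $t>0$,*

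$$\#\big\{j:\sqrt{d_j}\,|x_j|>t\,w_j\big\}\le\Big(\frac{20\|Ax\|_p}t\Big)^p. \tag{2.7}$$

*Proof* Let $w_j$ be the maximum of $1$ and of $Y_U$ over all clusters $U$ containing $j$. By Lemmas 1 and 2,

$$\mathbb Ew_j^k\le1+3^k\sum_{s\ge1}D^{8s}D^{-9s}\le4^k.$$

Fix $x$ and $p$, and put $\xi_j=\sqrt{d_j}\,x_j$ and $u=Ax=B\xi$. For $t>0$, split $\{j:|\xi_j|\ge t\}$ into its components under linking. Retain the components that contain an index with $|\xi_j|>tw_j$, and let $L_t$ be their union. The set counted in (2.7) is contained in $L_t$. It therefore suffices to bound the finite quantity

$$\Lambda=\sup_{t>0}t^p|L_t|.$$

Let $U$ be a retained component. The entries of $\xi/t$ have modulus at least one on $U$ and less than one on $\partial U$. Moreover, $\|\xi_U/t\|_\infty>Y_U$. Thus $\xi/t$ is not degenerate on $U$, which means that

$$\frac{t^2|U|}{100}\le\|u_{\mathcal N(U)}\|_2^2+\gamma\|\xi_{\partial U}\|_2^2. \tag{2.8}$$

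Distinct components are not linked. Their sets $\mathcal N(U)$ are therefore disjoint, and so are their boundaries. Summing over the retained components and applying Hölder's inequality gives

$$\sum_U\|u_{\mathcal N(U)}\|_2^2\le(D|L_t|)^{1-2/p}\|u\|_p^2.$$

The boundaries contain at most $D^2|L_t|$ columns in total. Suppose that $j\in\partial U$ and $|\xi_j|\ge\tau$ for some $\tau<t$. Then $j$ and $U$ lie in the same component at level $\tau$. That component is retained, so $j\in L_\tau$. Integrating over the level $\tau$ gives

$$\sum_U\|\xi_{\partial U}\|_2^2\le t^2|L_t|+\int_{t/D}^t2\tau|L_\tau|\,d\tau\le t^{2-p}\Lambda\,(1+2D^{p-2}\log D)\le7t^{2-p}\Lambda\log D,$$

where we used $D^{p-2}\le e$.

Now sum (2.8), multiply by $t^{p-2}$, and take the supremum over $t$. The result is

$$\frac\Lambda{100}\le(D\Lambda)^{1-2/p}\|u\|_p^2+\frac\Lambda{200}.$$

Since $D^{1-2/p}\le e^{1/2}<2$, it follows that $\Lambda^{2/p}\le400\|u\|_p^2$. □

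**Remark 2** In model (G), Markov's inequality gives $\max_jw_j\le4(n/\delta)^{8/q}$ with probability at least $1-\delta$. On this event, (2.7) with $p=2$ yields

$$\sigma_{\min}(B)\ge\frac{(\delta/n)^{8/q}}{80\sqrt{1+\log n}}.$$

The order $1/q$ of the exponent is optimal. For centered columns with disjoint supports of a fixed size $q$, the smallest column norm is of order $n^{-1/q}$.

The smallest singular value is controlled by the largest weight $w_j$. In contrast, $\mu(A)$ is controlled by averages of the weights, and this gives the main result.

**Theorem 3** *Let $A$ or $A^T$ follow model (G) or model (S), and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\mu(A)\le CN/\delta,\qquad \kappa\le C(N/\delta)^2. \tag{2.9}$$

*On this event, for every $b$, all $\rho_x,\rho_z\in(0,1]$ and every $\varepsilon\in(0,1)$, Algorithm 1 reaches $\|x-x_{LS}\|_2\le\varepsilon\|x_{LS}\|_2$ within*

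$$C\,\frac{D^3N\log N}{\rho\delta}\,\log\frac N{\rho\delta\varepsilon}$$

*operations, where $\rho=\min\{\rho_x,\rho_z\}$.*

*Proof* Both $\mu$ and $\kappa$ are invariant under transposition, so assume that $A$ follows one of the models. Put $p=2+1/\log D$, $\alpha_i=\|A^{(i)}\|_2$ and $\beta_j=\|B_{(j)}\|_2$. If row $i$ has $r_i$ entries, then $\mathbb E\alpha_i^p\le CK^pr_i^{p/2}\le CK^pr_i$. Also $\mathbb E\beta_j^8\le CK^8$. By Markov's inequality, with probability at least $1-\delta$,

$$\|w\|_k\le C(n/\delta)^{1/k},\qquad\|\beta\|_8\le CK(n/\delta)^{1/8},\qquad\|\alpha\|_p\le CK(N/\delta)^{1/p}.$$

We work on this event. The first bound also gives $\|w\|_a\le C(n/\delta)^{1/a}$ for $1\le a\le k$.

Let $x\in R(A^T)$, $u=Ax$ and $f_j=\sqrt{d_j}|x_j|/w_j$. By Theorem 2, the $l$-th largest entry of $f$ is at most

$$20\min\{l^{-1/2}\|u\|_2,\ l^{-1/p}\|u\|_p\}. \tag{2.10}$$

For the first inequality in (2.2), let $M_z=\max_j|A_{(j)}^Tu|/\|A_{(j)}\|_2$. By (2.10), $\|f\|_{4/3}\le Cn^{1/4}\|u\|_2$. Hence

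$$\|u\|_2^2=x^TA^Tu\le M_z\sum_jf_jw_j\beta_j\le M_z\|f\|_{4/3}\|w\|_8\|\beta\|_8\le CK\sqrt{n/\delta}\;M_z\|u\|_2.$$

Since $K^2n\le qn\le N$, this gives $\|u\|_2^2\le C(N/\delta)M_z^2$.

For the second inequality, let $M_x=\max_i|u_i|/\alpha_i$, so that $\|u\|_p\le M_x\|\alpha\|_p$. Define $p'$ by $1/p'+1/k=1/2$. As $k\ge10\log D$, we have $p'\le2+1/(2\log D)$. Therefore

$$\sum_{l\le n}l^{-p'/p}\le\frac p{p-p'}\,n^{1-p'/p}\le6n^{1-p'/p}\log D.$$

Hölder's inequality and (2.10) now give

$$\begin{aligned}q\|x\|_2^2\le\|w\|_k^2\|f\|_{p'}^2&\le CK^2\log D\;(n/\delta)^{2/k}\,n^{2/p'-2/p}\,(N/\delta)^{2/p}M_x^2\\&\le CK^2\log D\;(N/\delta)M_x^2.\end{aligned}$$

Since $q\ge K^2\log D$, the bound on $\mu(A)$ follows.

Finally, (2.10) gives $\|x\|_2\le20\|w\|_2\|u\|_2$, while $\|A\|_2\le\sqrt m\,\|\alpha\|_p$. These imply the bound on $\kappa$. For the operation count, apply Theorem 1 with $W_{\max}=8\chi\log(24\kappa\chi/\varepsilon)$. Here $\chi\le CDN/(\rho\delta)$, and the last step exceeds the budget by at most $\chi$. □

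## 3 Examples and Comparison with Other Methods

The first example illustrates the scope of Theorem 3. The next two show that its hypotheses cannot be weakened much.

**Example 1** Take any pattern with $r\ge2$ entries per row and $d\ge C_0r\log d$ entries per column, and let the entries be standard normal. Theorem 3 applies. If the bipartite graph of the pattern has girth $g$, then any set of fewer than $g/2$ equations forms a forest. Any value of one unknown extends to a solution of these equations, by working outward from that unknown. Thus no such subsystem determines any unknown. In particular, when the girth tends to infinity, $A$ has no left inverse with boundedly many entries per row.

**Example 2** Let $A$ be the direct sum of $n/2$ independent $2\times2$ standard Gaussian blocks. Then (2.4) holds with $q=1$. If the columns of a block make an angle $\vartheta$, a vector in that block orthogonal to its first column shows that $\mu(A)\ge1/\sin^2\vartheta$. The angles are independent and uniform, so $\mu(A)\ge cn^2$ with probability at least $1/2$. For standard Gaussian entries, the lower bound on $q$ needed for (2.9) is therefore optimal up to a factor $O(\log D)$.

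**Example 3** For (2.9) to hold, the factor $K^2$ in model (G) cannot be replaced by $K^a$ with $0<a<2$. Choose $a'\in(a,2)$ and an integer $\nu\ge2$ with $a'(1+2/\nu)<2$, and let $Q=\lceil K^{a'}\rceil$. Build a rooted tree of columns of depth $h$, in which every column owns $Q$ rows. Each row owned by a non-leaf also contains $\nu+1$ new child columns. Rows owned by a leaf contain no other column. The mean of an entry is $0$ at the owner and $K$ at a child. Then $D=Q+1$, and (2.4) holds with $q=Q/(\nu+2)$. For large $K$ we have $q\ge C_0K^a\log D$.

Put $x=1$ at the root. In each row that has children, give them the values of least norm that make the row vanish. The vector $v$ of their coefficients satisfies $\mathbb E\|v\|_2^{-\nu}\le C_\nu K^{-\nu}$. By independence of the rows,

$$\mathbb E\sum_{j\text{ leaf}}|x_j|^\nu\le(C_\nu'QK^{-\nu})^h.$$

The only nonzero normalized residuals are the leaf values, up to sign, and $\|x\|_2\ge1$. Hence $\mu(A)\ge\frac12\big(K^2(C_\nu'Q)^{-2/\nu}\big)^h$ with probability at least $1/2$. On the other hand, $N=O(((\nu+1)Q)^h)$. For large fixed $K$, the ratio of these two quantities grows exponentially in $h$.

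We now compare Algorithm 1 with REK and LSQR. In REK, rows and columns are sampled with probabilities proportional to their squared norms [18]. Let $S$ be either $I$ or the column scaling $\mathrm{diag}(1/\|A_{(j)}\|_2)$. A *Krylov method with scaling $S$* is any method whose $l$-th iterate lies in

$$\mathrm{span}\{(S^2A^TA)^iS^2A^Tb:0\le i<l\}.$$

This includes LSQR started from zero, with or without column normalization.

**Theorem 4** *Let $A$ follow model (G) with $D$ and $K$ fixed, and suppose that every column is adjacent to another column. Let $b=Ax_{LS}$, where $x_{LS}$ is a standard Gaussian vector independent of $A$. With probability tending to one as $n\to\infty$, the following hold.*

1. *REK needs at least $n^{1+2/D}/(4\log n)$ steps to reach root mean square relative error $n^{-3}$.*
2. *For either scaling, every Krylov method needs at least $n^{1/(5D^6)}$ iterations to reach relative error $n^{-3}$.*

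*Proof* Constants in this proof may depend on $D$ and $K$. For each scaling, take an orthonormal eigenbasis of $SA^TAS$. Associate with each basis vector $v$ the unit vector $\hat v=S^{-1}v/\|S^{-1}v\|_2$. Given $A$, each $\hat v^Tx_{LS}$ is standard normal. With probability tending to one, therefore,

$$|\hat v^Tx_{LS}|\ge n^{-2}\ \text{ for all these }\hat v,\qquad\|x_{LS}\|_2\le2\sqrt n,\qquad\|A\|_F^2\ge n/2. \tag{3.1}$$

For the first claim, the columns are independent and $\mathbb P\{\|A_{(j)}\|_2\le t\}\ge ct^D$ for $t\le1$. Hence, with probability tending to one, $A^TA$ has an eigenvalue $\lambda\le n^{-2/D}\log n$. Let $v$ be the corresponding basis vector. Put $\theta=1-\lambda/\|A\|_F^2$ and $a_l=v^T(x_{LS}-\mathbb Ex^{(l)})$, where the expectation is over the sampling only.

The REK iterates satisfy $\mathbb Ez^{(l)}=(I-AA^T/\|A\|_F^2)^lb$. It follows that

$$a_{l+1}=\theta a_l+(1-\theta)\theta^{l'}a_0,$$

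where $l'$ is $l$ or $l+1$, according to whether the row step uses the old or the new $z$. In both cases $|a_l|\ge\theta^l|a_0|$. By (3.1), the required accuracy forces $\theta^l\le1/2$ for large $n$. Thus $l\ge\|A\|_F^2/(2\lambda)$, which proves the first claim.

For the second claim, put $\tau=n^{-1/(2D^6)}$. Choose $cn$ columns whose neighborhoods of radius two in the adjacency graph are disjoint. Each neighborhood involves at most $D^6$ entries. For a chosen column $j$, fix another column $j'$ sharing a row $i$ with it, and a second row $i'$ of $j'$. For $\lambda\in[0,1]$, consider the configuration

$$A_{(j)}=e_i,\qquad A_{(j')}=(1-\lambda)e_i+\sqrt{1-(1-\lambda)^2}\,e_{i'},$$

in which every other column of the neighborhood is a coordinate vector different from $e_i$ and $e_{i'}$. The pattern permits this, since every column has at least three positions. In this configuration, $e_j-e_{j'}$ is an eigenvector of $SA^TAS$ with eigenvalue $\lambda$, for both scalings.

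If the actual entries of the neighborhood are within $\tau$ of this configuration, the same vector shows that $SA^TAS$ has an eigenvalue within $C\tau$ of $\lambda$. This happens with probability at least $(c\tau)^{D^6}=c'n^{-1/2}$, independently for different neighborhoods. With probability tending to one, it happens somewhere for every $\lambda\in\tau\mathbb Z\cap[0,1]$. Every point of $[0,1]$ is then within $C'\tau$ of an eigenvalue that lies in $[0,1]$.

The error of a Krylov iterate is $-\pi(S^2A^TA)x_{LS}$, where $\pi$ is a polynomial of degree at most $l$ with $\pi(0)=1$. Take inner products with the vectors $\hat v$ and use (3.1). The required accuracy then forces $|\pi|\le1/2$ at every eigenvalue of $SA^TAS$. Let $M=\max_{[0,1]}|\pi|\ge1$. Markov's polynomial inequality gives $|\pi'|\le2l^2M$ on $[0,1]$, and so

$$M\le\tfrac12+2C'\tau l^2M.$$

Hence $l\ge(4C'\tau)^{-1/2}\ge n^{1/(5D^6)}$ for large $n$. □

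For fixed $D$ we have $n\le N\le Dn$, and an LSQR iteration costs order $N$ operations. Under the hypotheses of Theorem 4, REK and LSQR thus need $N^{1+c}$ operations for some $c=c(D)>0$. By Theorem 3, for fixed $\rho$ and $\delta$, Algorithm 1 reaches the same accuracy in $O(N\log^2N)$ operations.

## 4 Conclusions

A normalized, work-balanced GBEK method has nearly linear cost on every bounded-degree pattern that satisfies the degree condition of model (G) or (S). In the Gaussian model, under the hypotheses of Theorem 4, it is polynomially faster than REK and than LSQR with or without column normalization. The rare ill-conditioned parts of the matrix determine the cost of those methods, but they enter the greedy bound only through an average.

The results are asymptotic and assume exact arithmetic. The constant $C_0$ is large, the exponents in Theorem 4 are small, and no lower bound is claimed for other preconditioners. It remains open whether the logarithmic factors in the degree conditions can be removed.
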